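# Optimal Sample and Mistake Bounds for Efficient Learning of Noisy Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to subpolynomial factors, how many examples a polynomial-time algorithm needs to learn a halfspace with polynomially small margin $\gamma$ under label noise of rate $\eta$. If Learning with Errors is subexponentially hard, error $\eta+\epsilon$ takes $(\eta+\epsilon)/(\gamma\epsilon)^2$ examples, and the best mistake bound over a long polynomial horizon $T$ exceeds $\eta T$ by $\sqrt{\eta T}/\gamma$. A reweighted Perceptron attains both rates. The lower bounds hold already for conjunctions with random classification noise. For statistical query algorithms, we prove an unconditional bound of the same order.

## 1 Introduction

Learning a large-margin halfspace from noisy labels is one of the basic noisy learning problems that can be solved in polynomial time. The instances lie in the unit ball of $\mathbb R^d$, and an unknown unit vector $u$ satisfies $|u\cdot x|\ge\gamma$ for every instance $x$. The label of $x$ is $\operatorname{sgn}(u\cdot x)$, flipped at random. The flip probability is exactly $\eta<1/2$ under *random classification noise*, or RCN (Angluin and Laird, 1988). It is at most $\eta$ under *Massart noise* (Massart and Nédélec, 2006). We write $\beta=1-2\eta$ and $\operatorname{err}(h)=\Pr[h(x)\ne y]$. Under RCN,

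$$\operatorname{err}(h)=\eta+\beta\Pr[h(x)\ne\operatorname{sgn}(u\cdot x)].\tag{1}$$

For fixed $\eta$ and unlimited computation, error $\eta+\epsilon$ takes $\widetilde\Theta(1/(\gamma^2\epsilon))$ examples. Efficient algorithms go back to Bylander (1994) for RCN and to Diakonikolas et al. (2019) for Massart noise. The best ones use $\widetilde O(1/(\gamma^2\epsilon^2))$ examples (Diakonikolas et al., 2023; Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024).

Whether efficient algorithms can do better has remained open. The closest result is due to Diakonikolas et al. (2023), who proved a lower bound of $\widetilde\Omega(1/(\gamma^{1/2}\epsilon^2))$ for statistical query algorithms and low-degree tests. This leaves a gap of $\gamma^{-3/2}$ in those models. To our knowledge, nothing beyond the information-theoretic lower bound was known for general polynomial-time algorithms.

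This paper shows that both exponents of the known upper bound are optimal, and it also identifies the dependence on $\eta$. Section 2 gives upper bounds for the algorithm of Figure 1. Section 3 gives lower bounds of the same order, first for statistical queries and then for all polynomial-time algorithms. The latter, Theorem 3, is our main result. Sections 4 and 5 apply it to on-line learning and to conjunctions.

> **Input:** noise bound $\eta$, step size $\alpha$
>
> $w_1\leftarrow0$
>
> **for** $t=1,\dots,T$:
> 1. Receive $x_t$ and predict $\hat y_t=\operatorname{sgn}(w_t\cdot x_t)$, with $\operatorname{sgn}(0)=1$.
> 2. Receive $y_t$ and set $z_t=1_{\hat y_t\ne y_t}$.
> 3. Set $g_t=\dfrac{(z_t-\eta)\,\hat y_t\,x_t}{1+|w_t\cdot x_t|}$ and $w_{t+1}=w_t-\alpha g_t$.

**Fig. 1.** The Perspectron update of Chandrasekaran et al. (2024), rescaled and run on-line.

## 2 Upper bounds

In the on-line setting, an adversary chooses each instance $x_t$ and its flip probability, at most $\eta$, as functions of the past. Let $M_T$ be the number of mistakes in $T$ rounds. Diakonikolas et al. (2024) gave an efficient algorithm whose excess over $\eta T$ grows as $T^{3/4}$.

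An excess of $O(\sqrt T/\gamma)$ is implicit in the batch analysis of Chandrasekaran et al. (2024), to whom inequality (2) below is due. We add only the dependence on $\eta$. It comes from bounding the squared norms of the updates in terms of the number of mistakes, as in hinge-loss bounds for the Perceptron (see Mohri and Rostamizadeh, 2013).

**Theorem 1.** *Let $V=\eta(1-\eta)T$ and $\alpha=1/(\beta+\gamma\sqrt V)$. Under Massart noise, the algorithm of Figure 1 satisfies*

$$\mathbb E[M_T]\le\eta T+\frac{\sqrt V}{\gamma}+\frac{\beta}{\gamma^2}.$$

*Proof.* Let $v=u/\gamma$, and let $\mathbb E_t$ denote expectation given the past and $x_t$. We have $g_t\cdot(w_t-v)=(z_t-\eta)r_t$, where

$$r_t=\frac{|w_t\cdot x_t|-\hat y_t\,(v\cdot x_t)}{1+|w_t\cdot x_t|}.$$

If $\hat y_t\ne\operatorname{sgn}(u\cdot x_t)$, then $r_t\ge1$ and $\mathbb E_t z_t\ge1-\eta\ge\eta$. Otherwise $r_t\le1$ and $\mathbb E_t z_t\le\eta$. In both cases,

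$$\mathbb E_t[z_t]-\eta\le\mathbb E_t[g_t\cdot(w_t-v)].\tag{2}$$

Expanding $\|w_{t+1}-v\|^2$ and summing over $t$ gives

$$\sum_t g_t\cdot(w_t-v)\le\frac1{2\alpha\gamma^2}+\frac\alpha2\sum_t\|g_t\|^2.$$

Since $z_t\in\{0,1\}$, we have $\|g_t\|^2\le(z_t-\eta)^2=\beta(z_t-\eta)+\eta(1-\eta)$. Hence $\Delta=\mathbb E[M_T]-\eta T$ satisfies

$$\Big(1-\frac{\alpha\beta}2\Big)\Delta\le\frac1{2\alpha\gamma^2}+\frac{\alpha V}2.$$

Put $\Delta_0=1/(\alpha\gamma^2)=\sqrt V/\gamma+\beta/\gamma^2$. Then $(1-\alpha\beta)\Delta_0=\sqrt V/\gamma\ge\alpha V$, so the right-hand side is at most $(1-\alpha\beta/2)\Delta_0$. As $\alpha\beta\le1$, it follows that $\Delta\le\Delta_0$. ∎

For $\eta=0$ this is the bound $1/\gamma^2$ of Novikoff (1962).

**Corollary 1.** *Run the algorithm on $n$ i.i.d. examples with Massart noise, and let $h$ be the classifier of a uniformly random round. Then*

$$\mathbb E[\operatorname{err}(h)]\le\eta+\frac1\gamma\sqrt{\frac\eta n}+\frac1{\gamma^2n}.$$

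*Under RCN, if $n\ge36(\eta+\epsilon)/(\gamma\epsilon)^2$, then $\operatorname{err}(h)\le\eta+\epsilon$ with probability at least $2/3$.*

*Proof.* The expected error equals $\mathbb E[M_n]/n$. For the stated $n$ it is at most $\eta+\epsilon/3$. Under RCN, $\operatorname{err}(h)-\eta$ is non-negative by (1), so Markov's inequality applies. ∎

## 3 Lower bounds

All our lower bounds are for RCN with $0<\eta<1/2$, so they also hold for Massart noise. As in Diakonikolas et al. (2023), the hard targets have a rare positive class. Here that class is built from *boxes*, that is, sets $S_1\times\dots\times S_m\subseteq\Sigma^m$ over a finite alphabet $\Sigma$. Boxes become halfspaces under the one-hot encoding, a common device in hardness proofs (see Daniely and Vardi, 2021).

**Lemma 1.** *Let $|\Sigma|=Q$, and let $R_1,\dots,R_B\subseteq\Sigma^m$ be boxes. Encode $(j,x)\in[B]\times\Sigma^m$ by the unit vector in $\mathbb R^{BmQ}$ that equals $1/\sqrt m$ at the coordinates $(j,i,x_i)$, $i\in[m]$, and zero elsewhere. The function equal to $+1$ if $x\in R_j$ and to $-1$ otherwise is a halfspace with margin at least $1/(2m\sqrt{BQ})$. After multiplying the encoding by $\sqrt m$, it is also a Boolean conjunction.*

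*Proof.* Write $R_j=\prod_iS_{j,i}$ and set $w_{j,i,a}=\frac1{2m}-1_{a\notin S_{j,i}}$. The inner product of $w$ with the encoding of $(j,x)$ is

$$\frac1{\sqrt m}\Big(\frac12-|\{i:x_i\notin S_{j,i}\}|\Big).$$

It has the required sign and absolute value at least $1/(2\sqrt m)$, while $\|w\|\le\sqrt{BmQ}$. The function is the conjunction of the negations of the variables $(j,i,a)$ with $a\notin S_{j,i}$. ∎

We identify points with their encodings, padded with zeros when needed, and call $j$ the *block* of $(j,x)$.

### 3.1 Statistical query algorithms

A statistical query algorithm (Kearns, 1998) sees the distribution only through approximate expectations. We use the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017), which models a sample of size $n$. Given a function $\phi(x,y)\in[0,1]$ with mean $\mu$, it may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

The next theorem replaces the factor $\gamma^{-1/2}$ of Diakonikolas et al. (2023) by $\gamma^{-2}$. It uses the hypercontractive inequality (O'Donnell, 2014, Chapter 9): a multilinear polynomial $Z=\sum_S\widehat Z(S)\prod_{i\in S}\sigma_i$ in independent uniform signs satisfies, for $p\ge2$,

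$$\|Z\|_p^2\le\sum_S(p-1)^{|S|}\widehat Z(S)^2.$$

**Theorem 2.** *Let $0<\epsilon\le\beta/8$, $m=\lfloor\log_2(\beta/(4\epsilon))\rfloor$ and $p=2+\ln(K+1)$. Suppose that*

$$\gamma^{-2}\ge480\,p\,m^3\qquad\text{and}\qquad n\le\frac{\eta}{2^{14}\,p\,m^3\,\gamma^2\epsilon^2}.$$

*For every algorithm making $K$ queries to $\mathrm{VSTAT}(n)$, there are an RCN distribution with margin $\gamma$ and a valid oracle for which its output has error at least $\eta+2\epsilon$ with probability at least $6/7$.*

*Proof.* Let $\rho=2^{-m}$, so that $4\epsilon\le\beta\rho<8\epsilon$. Let $Q=\lfloor1/(4\gamma^2m^2)\rfloor$, so that $Q\ge1/(8\gamma^2m^2)\ge60pm$. Draw independent uniform signs $\sigma_{i,a}$ for $i\in[m]$ and $a\in[Q]$. The instance $x$ is uniform on $[Q]^m$, and the positive class is the box

$$R=\{x:\sigma_{i,x_i}=1\text{ for all }i\}.$$

By Lemma 1 with $B=1$, the margin is at least $\gamma$.

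For a fixed function $\psi$ on $[Q]^m$, put $\|\psi\|^2=\mathbb E_x[\psi^2]$ and $Z_\psi=\mathbb E_x[\psi\,(1_R-\rho)]$. Since $1_R(x)=\rho\prod_i(1+\sigma_{i,x_i})$,

$$Z_\psi=\rho\sum_{\emptyset\ne S\subseteq[m]}\ \sum_{a\in[Q]^S}Q^{-|S|}\,\mathbb E[\psi\mid x_S=a]\prod_{i\in S}\sigma_{i,a_i}.$$

These monomials are distinct. By Jensen's inequality, the squares of the coefficients belonging to a given $S$ sum to at most $\rho^2Q^{-|S|}\|\psi\|^2$. Hypercontractivity therefore gives

$$\|Z_\psi\|_p^2\le\rho^2\|\psi\|^2\big((1+p/Q)^m-1\big)\le\rho^2\|\psi\|^2\,\frac{2pm}Q.$$

By Markov's inequality, with probability at least $1-\mathrm e^{-p}$ over $\sigma$,

$$|Z_\psi|\le\mathrm e\,\rho\,\|\psi\|\sqrt{2pm/Q}.\tag{3}$$

Let $D_0$ be the distribution in which $x$ is uniform and, independently, $y=+1$ with probability $\eta+\beta\rho$. Our oracle returns the expectation under $D_0$ whenever that answer is valid, and the true expectation otherwise.

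Fix the random bits of the algorithm and run it on the answers of $D_0$. This determines $K$ queries and an output $h$, none of which depends on $\sigma$. To a query $\phi$ associate $\psi=\phi(\cdot,+1)-\phi(\cdot,-1)$. With probability at least $1-(K+1)\mathrm e^{-p}\ge6/7$, inequality (3) holds for these $K$ functions and for $h$. Assume that it does.

The true mean $\mu$ of a query differs from its mean under $D_0$ by $\beta Z_\psi$. By (3) and the bound on $n$,

$$\beta^2Z_\psi^2\le1024\,\mathrm e^2\,p\,m^3\gamma^2\epsilon^2\|\psi\|^2\le\frac{\eta\|\psi\|^2}{2n}.$$

On the other hand,

$$\mu(1-\mu)\ge\operatorname{Var}(\phi)\ge\mathbb E[\operatorname{Var}(\phi\mid x)]=\eta(1-\eta)\|\psi\|^2\ge\frac{\eta\|\psi\|^2}2.$$

Thus all answers of $D_0$ are valid, and the algorithm outputs $h$. With $H=\{h=+1\}$,

$$\Pr[H\triangle R]=\Pr[H]-\mathbb E[h\,1_R]=\rho+(1-2\rho)\Pr[H]-Z_h\ge\rho/2,$$

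because $\rho\le1/2$ and $\mathrm e\sqrt{2/60}<1/2$. By (1), the error is at least $\eta+2\epsilon$. Averaging over the random bits gives a single $\sigma$ for which this happens with probability at least $6/7$. ∎

### 3.2 Polynomial-time algorithms

We now remove the restriction to statistical queries. We also let the algorithm choose which labels it sees.

**Definition 1.** *An $(\eta,\gamma,\epsilon)$-learner with $n$ labels receives i.i.d. examples with their labels hidden, uncovers at most $n$ labels adaptively, and outputs a circuit $h$. For every RCN distribution with rate $\eta$ and margin $\gamma$ in dimension $\lfloor\gamma^{-2}\rfloor$, it must achieve $\operatorname{err}(h)\le\eta+\epsilon$ with probability at least $2/3$.*

An ordinary learner with $n$ examples is a special case.

Our assumption concerns the Learning with Errors (LWE) problem of Regev (2009). For an odd prime $q$, let $I\subset\mathbb F_q$ consist of the residues of the integers in $[-q/4,q/4]$, and put $\kappa=|I|/q$. Then $\kappa\in[1/3,2/3]$, so $\kappa(1-\kappa)\ge2/9$. Let $\chi$ be a distribution on $I$.

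An *LWE sample* with secret $s\in\mathbb F_q^\ell$ is a pair $(a,b)$, where $a\in\mathbb F_q^\ell$ is uniform and $b=\langle a,s\rangle+e$ with an independent $e\sim\chi$. In a *uniform sample*, $b$ is instead uniform and independent of $a$.

**Assumption 1.** *There are constants $\nu\in(1/2,1)$ and $C_0$ such that, for all large $\ell$, the following holds for some prime $q\in[\ell,\ell^{C_0}]$ and some distribution $\chi$ on $I$. No randomized circuit of size $2^{\ell^\nu}$ distinguishes independent LWE samples with a common uniform secret from independent uniform samples with advantage $1/3$.*

This follows from the usual subexponential hardness of LWE against circuits, taking for instance $q\approx\ell^2$ and discrete Gaussian noise of width $\ell$. Such noise falls outside $I$ with probability $\exp(-\Omega(\ell^2))$, and the best known attacks take time $2^{\Omega(\ell)}$.

Diakonikolas et al. (2022) and Tiegel (2023) used subexponential LWE to show that it is hard to approach the error of the best halfspace under Massart or agnostic noise, with any polynomial number of examples. Under RCN, polynomially many examples do suffice, so a reduction must stop working beyond a certain sample size. Ours produces a flip probability very close to $\eta$, but not equal to it. A learner with few labels cannot notice the difference.

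The reduction borrows three ideas:

- A random linear combination tests whether a vector is zero (Razborov, 1987).
- A dense noisy equation can be rewritten as a sparse one by sampling a preimage (Bangachev et al., 2025).
- Labeled examples can be shaped by rejection sampling on $b$ (Diakonikolas et al., 2022; Tiegel, 2023).

Let $k\ge2$ and $\ell=k^2$, let $q\ge100$ be prime, and let $2k<m<q$. Put

$$\Sigma=\mathbb F_q^k,\qquad\theta=q^{2k-m}\le1/100.$$

Write a secret as $s=(s_0,\dots,s_{k-1})\in\Sigma^k$. For $i\in[m]$ define $s(i)=\sum_{r=0}^{k-1}i^rs_r\in\Sigma$. The secret determines the box

$$R_s=\{x\in\Sigma^m:\langle x_i,s(i)\rangle=0\text{ for all }i\in[m]\}.$$

Call $s$ *regular* if every $s(i)$ is non-zero. In that case $R_s$ has uniform measure $q^{-m}$. For uniform $s$, each $s(i)$ is uniform, so $s$ is regular with probability at least $1-mq^{-k}\ge0.99$.

**Lemma 2.** *There is a randomized map, computable in expected time $\operatorname{poly}(q)$, from a sample $(a,b)$ to a pair $(x,\xi)\in\Sigma^m\times\{0,1\}$ with $x$ uniform. The function $\pi(x)=\Pr[\xi=1\mid x]$ has the following properties.*

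1. *For a uniform sample, $\pi(x)=\kappa$ for all $x$.*
2. *For an LWE sample with regular secret $s$, we have $\mathbb E[\pi(x)]=\kappa$. Moreover, $\pi(x)=1$ on $R_s$, and $|\pi(x)-\kappa|\le\theta$ outside $R_s$.*

*Proof.* Write $a=(a_0,\dots,a_{k-1})\in\Sigma^k$. Draw $c$ uniformly among the vectors of $\mathbb F_q^m$ with at least $k$ non-zero entries. At most $\binom mkq^k\le q^{2k}$ vectors are excluded, so the law of $c$ is within total variation distance $\theta$ of uniform. Next, draw $x$ uniformly among the solutions of

$$\sum_{i=1}^mc_i\,i^r\,x_i=a_r,\qquad r=0,\dots,k-1.\tag{4}$$

Set $\xi=1_{b\in I}$ and discard $c$.

Any $k$ columns of the matrix $(c_i\,i^r)$ with $c_i\ne0$ form a Vandermonde matrix on distinct nodes, with rescaled columns. So for each $c$, the linear map $x\mapsto a$ in (4) is onto. Since $a$ is uniform, $x$ is uniform and independent of $c$. For a uniform sample, $b$ is independent of $x$, which proves the first claim.

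For an LWE sample, $x$, $c$ and $e$ are mutually independent. By (4),

$$b=\sum_r\langle a_r,s_r\rangle+e=\sum_{i=1}^mc_i\langle x_i,s(i)\rangle+e.$$

If $x\in R_s$, then $b=e\in I$. If $x\notin R_s$, the last sum is a non-zero linear form in $c$. A uniform $c$ would then make $b$ uniform, and hence $|\pi(x)-\kappa|\le\theta$. Finally, $s\ne0$ implies that the unconditional law of $b$ is uniform, so $\mathbb E[\pi(x)]=\kappa$. ∎

The next step turns the bit $\xi$ into a label with any prescribed noise rate.

**Lemma 3.** *There is a procedure that converts a stream of samples into i.i.d. pairs $(x,y)\in\Sigma^m\times\{-1,+1\}$, using at most $9/2$ samples per pair on average. The function $\tilde\eta(x)=\Pr[y=+1\mid x]$ has the following properties.*

1. *For uniform samples, $\tilde\eta(x)=\eta$ for all $x$.*
2. *For LWE samples with regular secret $s$, the law $\mu_s$ of $x$ gives $R_s$ mass $\omega=\eta q^{-m}/\kappa$. Moreover, $\tilde\eta(x)=1-\eta$ on $R_s$, and $|\tilde\eta(x)-\eta|\le10\,\eta\beta\theta$ outside $R_s$.*

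*Proof.* Generate $(x,\xi)$ by Lemma 2 and apply the following rule, repeating until a point is accepted.

- If $\xi=1$, accept with probability $\eta(1-\kappa)$, and then set $y=+1$ with probability $1-\eta$.
- If $\xi=0$, accept with probability $(1-\eta)\kappa$, and then set $y=+1$ with probability $\eta^2/(1-\eta)$.

Given $x$, write $\pi=\pi(x)$. The probability of acceptance, and that of acceptance with label $+1$, are

$$A(x)=\pi\eta(1-\kappa)+(1-\pi)(1-\eta)\kappa,$$

$$A_+(x)=\pi\eta(1-\eta)(1-\kappa)+(1-\pi)\eta^2\kappa.$$

Subtracting gives $A_+(x)-\eta A(x)=\eta\beta(\pi-\kappa)$. Therefore

$$\tilde\eta(x)=\eta+\frac{\eta\beta\,(\pi(x)-\kappa)}{A(x)}.\tag{5}$$

For both kinds of samples $\mathbb E[\pi]=\kappa$, so the overall acceptance probability is $\kappa(1-\kappa)\ge2/9$. The first claim follows from (5).

On $R_s$ we have $\pi=1$ and $A(x)=\eta(1-\kappa)$. This gives $\tilde\eta(x)=\eta+\beta=1-\eta$ and $\mu_s(R_s)=\eta q^{-m}/\kappa$. Outside $R_s$ we have $A(x)\ge(\kappa(1-\kappa)-\theta)/2\ge1/10$, and (5) gives the remaining bound. ∎

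**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\delta,C>0$. Let $\gamma,\epsilon\in(0,1)$ be such that $N=1/(\gamma\epsilon)$ is sufficiently large and*

$$\gamma\le N^{-\delta},\qquad\epsilon\le\eta\beta N^{-\delta}.\tag{6}$$

*Then every $(\eta,\gamma,\epsilon)$-learner with $n$ labels and running time at most $N^C$ satisfies*

$$n\ge N^{-\delta}\,\frac{\eta}{\gamma^2\epsilon^2}.$$

*Proof.* We hide the LWE challenge in one of $B$ blocks and use the learner to distinguish.

*Parameters.* Fix $\lambda\in(1/(2\nu),1)$. Let $k=\lceil(\log_2N)^\lambda\rceil$ and $\ell=k^2$, and take $q$ and $\chi$ from Assumption 1. Then

$$q^k=N^{o(1)}\qquad\text{and}\qquad2^{\ell^\nu}\ \text{exceeds every fixed power of }N.$$

Let $m$ be the largest integer with $\eta\beta q^{-m}\ge16\epsilon$, and let $B=\lfloor1/(4\gamma^2m^2q^k)\rfloor$. We have $m\le\log_2N<\ell\le q$. For large $N$ we also have $k\ge2$ and $q\ge100$, and (6) gives $m>2k$ and $B\ge1$. Thus Lemmas 2 and 3 apply. By the choice of $m$,

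$$\epsilon\le\beta\omega/16\qquad\text{and}\qquad\eta\beta\theta<16\,q^{2k+1}\epsilon.$$

Since $B\ge1/(8\gamma^2q^{k+2})$ and $12500\cdot256\cdot8\le q^4$, for large $N$,

$$n_0:=\frac{B}{12500\,\eta\beta^2\theta^2}\ \ge\ q^{-5k-8}\,\frac\eta{\gamma^2\epsilon^2}\ \ge\ N^{-\delta}\frac\eta{\gamma^2\epsilon^2}.$$

It suffices to show that a learner with $n\le n_0$ contradicts Assumption 1.

*The distinguisher.* Choose $J\in[B]$ uniformly. For each $j\ne J$, choose an independent uniform regular secret $s^j$. To produce an example for the learner, draw its block $j\in[B]$ uniformly.

- If $j=J$, obtain $(x,y)$ by applying Lemma 3 to the challenge samples.
- If $j\ne J$, generate LWE samples with secret $s^j$ and use Lemma 3 to draw $x\sim\mu_{s^j}$. Discard the label it provides. Label $x$ by membership in $R_{s^j}$, flipped with probability exactly $\eta$.

Run the learner, stopping it if it exceeds its time or label budget. Let $h$ be its output, or a constant if there is none, and put $H_j=\{x:h(j,x)=+1\}$. Using $\lceil1600/(\beta\omega)^2\rceil$ fresh pairs obtained from the challenge by Lemma 3, compute the empirical estimate of

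$$G=\mathbb E\big[y\,1_{x\in H_J}\big].$$

Accept if the estimate exceeds $\beta\omega/4$. By Chebyshev's inequality, the estimation error is less than $\beta\omega/4$ with probability at least $0.99$.

*Uniform samples.* Here $\mathbb E[y\mid x]=-\beta$ for all $x$, so $G\le0$ whatever $h$ is. The distinguisher accepts with probability at most $0.01$.

*LWE samples.* Call the secret of the challenge $s^J$, and condition on its being regular. Let $\mathcal E$ be the event

$$\mu_{s^J}(H_J\triangle R_{s^J})\le\omega/4.$$

Consider first an *ideal* experiment, in which block $J$ is labeled by the same rule as the other blocks. Given the secrets, the examples then follow an exact RCN distribution. By Lemma 1, its margin is at least $\gamma$ and its dimension is $Bmq^k\le\gamma^{-2}$. By Definition 1 and (1), with probability at least $2/3$,

$$\frac1B\sum_{j=1}^B\mu_{s^j}(H_j\triangle R_{s^j})\le\frac\epsilon\beta\le\frac\omega{16}.$$

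In the ideal experiment, $J$ is independent of the secrets and of the entire run of the learner. Markov's inequality therefore gives $\Pr[\mathcal E]\ge\frac23\cdot\frac34=\frac12$. For the same reason, the expected number of labels uncovered in block $J$ is at most $n/B$.

We now compare this with the real experiment. The secrets, the index $J$, the unlabeled points and the learner's random bits have the same joint law in both. Given these variables, the labels are independent in both. The law of a label differs only for points of block $J$ outside $R_{s^J}$.

At such a point, Lemma 3 gives $|\tilde\eta-\eta|\le10\eta\beta\theta\le\eta/10$, so $\tilde\eta(1-\tilde\eta)\ge0.4\,\eta$. The relative entropy of the ideal label with respect to the real one is thus at most

$$\frac{(\tilde\eta-\eta)^2}{\tilde\eta(1-\tilde\eta)}\le250\,\eta\beta^2\theta^2.$$

Apply the chain rule to the common variables followed by the uncovered labels, in the order in which they are uncovered. This gives

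$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac nB\cdot250\,\eta\beta^2\theta^2\le\frac1{50}.$$

These variables determine $\mathcal E$. By Pinsker's inequality, $\mathcal E$ has probability at least $0.5-0.1=0.4$ in the real experiment.

For the fresh pairs, $\mathbb E[y\mid x]=\beta$ on $R_{s^J}$, and $\mathbb E[y\mid x]\ge-\beta-20\eta\beta\theta\ge-2\beta$ elsewhere. So on $\mathcal E$,

$$G\ge\beta\,\mu_{s^J}(H_J\cap R_{s^J})-2\beta\,\mu_{s^J}(H_J\setminus R_{s^J})\ge\beta\big(\omega-2\mu_{s^J}(H_J\triangle R_{s^J})\big)\ge\frac{\beta\omega}2.$$

Accounting for irregular secrets and for the estimation error, the distinguisher accepts with probability at least $0.99\cdot0.4\cdot0.99>0.39$.

*Size.* The advantage is at least $0.38$, and the expected running time is $N^{O(1)}$ because $\beta\omega\ge16\epsilon$. Hard-wire the parameters and a table for $\chi$, truncate the rejection loops, and round all sampling probabilities. This yields a circuit of size $N^{O(1)}$ whose two acceptance probabilities each change by at most $0.01$. Its advantage exceeds $1/3$, and its size is below $2^{\ell^\nu}$ for large $N$. This contradicts Assumption 1. ∎

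### 3.3 Discussion

The first condition in (6) asks that $\gamma$ be at most some fixed positive power of $\epsilon$. Some condition on $\gamma$ is needed, since for a constant margin, exhaustive search attains the information-theoretic rate in polynomial time, up to logarithmic factors.

The second condition excludes only cases with almost no gap to explain. If it fails, Corollary 1 uses $O(N^\delta/(\beta\gamma^2\epsilon))$ examples. On the other hand, $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors are shattered with margin $\gamma$. Every passive learner, efficient or not, therefore needs $\Omega(1/(\beta\gamma^2\epsilon))$ examples once $\gamma$ and $\epsilon/\beta$ are below an absolute constant (Simon, 1996).

Consequently, under Assumption 1, whenever $\gamma\le\epsilon^{\Omega(1)}$ and $\epsilon/\beta$ is below that constant, the sample complexity of polynomial-time learning lies between

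$$N^{-o(1)}\,\frac{\eta+\epsilon}{\gamma^2\epsilon^2}\qquad\text{and}\qquad O\Big(\frac{\eta+\epsilon}{\gamma^2\epsilon^2}\Big).$$

We do not know whether the factor $N^{o(1)}$ can be made polylogarithmic, as it is in Theorem 2. Some complexity assumption is necessary, because empirical risk minimization is efficient if $\mathrm P=\mathrm{NP}$.

## 4 Mistake lower bounds

An on-line algorithm with a small excess over $\eta T$ yields a batch learner with few examples. Theorem 3 thus shows that the term $\sqrt{\eta T}/\gamma$ of Theorem 1 is optimal up to a subpolynomial factor, even for i.i.d. data.

**Corollary 2.** *Suppose that Assumption 1 holds. Fix $\delta\in(0,1)$ and an on-line algorithm that runs in time polynomial in $d$, $1/\gamma$ and $T$. Let $T$ be sufficiently large, with $\gamma\le T^{-\delta}$ and $\eta\beta^2\gamma^2T\ge T^\delta$. Then there is an RCN distribution with margin $\gamma$ in dimension $\lfloor\gamma^{-2}\rfloor$ on which*

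$$\mathbb E[M_T]\ge\eta T+T^{-\delta}\,\frac{\sqrt{\eta T}}\gamma.$$

*Proof.* Suppose not, and let $\epsilon=3T^{-\delta}\sqrt{\eta/T}/\gamma$. Stop the algorithm just before a uniformly random round, and freeze its state and its random bits. This defines a circuit $h$ with $\mathbb E[\operatorname{err}(h)]=\mathbb E[M_T]/T\le\eta+\epsilon/3$. By (1) and Markov's inequality, we obtain an $(\eta,\gamma,\epsilon)$-learner with $T$ labels.

The hypotheses imply $\eta\ge1/T$. Hence $N=T^\delta\sqrt{T/\eta}/3$ lies between $\sqrt T/3$ and $T^2$, and the learner runs in time $N^{O(1)}$. For large $T$,

$$\gamma\le T^{-\delta}\le N^{-\delta/2},\qquad\frac\epsilon{\eta\beta}=\frac{3T^{-\delta}}{\sqrt{\eta\beta^2\gamma^2T}}\le T^{-\delta}\le N^{-\delta/2}.$$

Theorem 3, applied with $\delta/2$, gives $T\ge T^{-\delta}\eta/(\gamma\epsilon)^2=T^{1+\delta}/9$. This is false for large $T$. ∎

## 5 Conjunctions

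The gap between $1/\epsilon$ and $1/\epsilon^2$ is older than the margin problem. Conjunctions on $\{0,1\}^d$ can be learned under RCN from $O(d/(\beta\epsilon))$ examples by minimizing the number of disagreements (Laird, 1988). The efficient algorithm of Angluin and Laird (1988), and those obtained by simulating statistical queries (Kearns, 1998; Aslam and Decatur, 1998), have sample bounds at least quadratic in $1/\epsilon$.

Separations between efficient and unrestricted sample complexity are known for specially constructed classes (Decatur et al., 1999) and for agnostic learning of halfspaces over sparse vectors (Daniely et al., 2013). Our construction gives one for conjunctions with RCN.

**Corollary 3.** *Suppose that Assumption 1 holds, and consider learning conjunctions on $\{0,1\}^d$ under RCN, to error $\eta+\epsilon$ with probability $2/3$, in time polynomial in $d$ and $1/\epsilon$.*

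1. *Fix $\delta>0$. If $\gamma=d^{-1/2}$ and $N=\sqrt d/\epsilon$ satisfy (6) and $N$ is sufficiently large, then at least $N^{-\delta}\eta d/\epsilon^2$ labels are needed.*
2. *For fixed $\eta\in(0,1/2)$ and $\tau\in(0,1)$, no such algorithm uses only $\operatorname{poly}(d)/\epsilon^{2-\tau}$ labels.*

*Proof.* The proof of Theorem 3 uses the learner's guarantee only on the targets of Lemma 1. After rescaling, these are conjunctions in at most $\gamma^{-2}=d$ Boolean variables. This proves the first statement.

For the second, suppose that $O(d^C\epsilon^{-2+\tau})$ labels suffice, with $C\ge1$. Take $d=\lceil\epsilon^{-\tau/(2C)}\rceil$ and $\delta=\tau/(8C)$. For small $\epsilon$ we have $N\le\epsilon^{-2}$, and (6) holds. The first statement then requires at least $\eta\,\epsilon^{-2+\tau/4}$ labels, whereas the algorithm uses $O(\epsilon^{-2+\tau/2})$. This is a contradiction as $\epsilon\to0$. ∎
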